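# Detection Boundaries for High Dimensional Location Tests in Elliptical Models based on the Forward Search Subset

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward search test for the centre of an elliptical distribution with known scatter keeps a fixed fraction $\gamma$ of the $n$ observations, those nearest to the hypothesised centre. We study the smallest standardized shift that any test based on these observations can be guaranteed to detect when the density generator is unknown. The dimension $d$ satisfies $n/\sqrt d\to\infty$ and $\log n=o(d)$. Over non-increasing generators, this shift is asymptotically
$$\log(1/\gamma)\Big/\sqrt{\max\{\log(n/\sqrt d),\ 2\log(n/d)\}}.$$
The exactly calibrated forward search test attains it when $n\le d^{3/2}$, and never misses it by more than a factor $\sqrt2$. Over arbitrary generators, that test fails against a shift of constant size. The best possible boundary, however, grows by exactly the factor $\pi/2$ when $n\le d$, and is unchanged when $n\ge d^{3/2}$. Between these ranges we determine it within a factor $\pi/2$.

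## 1 Introduction

Let $y_1,\dots,y_n\in\mathbb R^d$ be independent, with density proportional to $g((y-\mu)'\Sigma^{-1}(y-\mu))$, where $\Sigma$ is known. Consider testing $H_0:\mu=\mu_0$, and standardize the data so that $\mu_0=0$ and $\Sigma=I$. Chakraborty and Dhar (2018) retain the $m=[n\gamma]$ observations $y_{(1)},\dots,y_{(m)}$ of smallest norm, and reject for large values of
$$T_n^1=n\Big|\frac1m\sum_{i\le m}y_{(i)}\Big|^2 .$$
They recommend this test for its resistance to outliers, its freedom from conditions on $g$, and its efficiency in high dimension under heavy or very light tails.

We ask how much power such a test can guarantee, and how much more can be extracted from the same observations. Call a test *trimmed* if it is a possibly randomized function of $y_{(1)},\dots,y_{(m)}$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
$$L=\log\frac1\gamma,\qquad s_0=\frac{\phi(\Phi^{-1}(\gamma))}{\gamma},\qquad s_1=\frac{L}{\sqrt{\log(n/\sqrt d)}},\qquad s_2=\frac{L}{\sqrt{2\log(n/d)}} .$$
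Table 1 gives the answers. The precise definitions are in Section 2.

**Table 1:** Worst-case detection boundaries for fixed $\gamma$, when $n/\sqrt d\to\infty$ and $\log n=o(d)$.

| Test | Non-increasing $g$ | Arbitrary $g$ |
|---|---|---|
| Test based on $T_n^1$ | $s_1$ | $s_0$ |
| Best trimmed test, $n\le d$ | $s_1$ | $\frac\pi2 s_1$ |
| Best trimmed test, $d<n<d^{3/2}$ | $s_1$ | between $s_1$ and $\frac\pi2 s_1$ |
| Best trimmed test, $n\ge d^{3/2}$ | $s_2$ | $s_2$ |

At the distributions that give our lower bounds, the sample mean detects every shift of larger order than $d^{1/4}n^{-1/2}$. Discarding any fixed fraction of the outer observations therefore turns a polynomial rate into a logarithmic one.

Earlier theory for the forward search concerns consistency, breakdown and limit distributions (see Cerioli, Farcomeni and Riani (2014) and Johansen and Nielsen (2016)). The power theory of high dimensional sign tests uses the whole sample (see Cutting, Paindaveine and Verdebout (2017) and Feng (2026)).

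The closest result that we know is due to Luo and Gao (2024). They showed that a confidence interval for a univariate normal mean, valid under an unknown amount of contamination, has optimal length of order $1/\sqrt{\log n}$ on clean data. Our logarithm has the same origin, since the evidence against $H_0$ lies in a far tail. Our first lower bound is also related to detecting an unknown truncation of a known distribution (see De, Nadimpalli and Servedio (2023) and De, Li, Nadimpalli and Servedio (2024)). Here the generator and the direction of the shift are both unknown, and we obtain exact constants. We know of no earlier minimax bound for trimmed location tests in this model.

Section 2 studies $T_n^1$ and two improvements of it. Section 3 gives the lower bounds, and Section 4 has some closing comments. The proofs are in Appendix A, and the facts about the sphere that they use are in Appendix B.

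## 2 Formulation of the Tests and Their Guaranteed Power

Let $\mathcal G$ be the class of all density generators in dimension $d$, and let $\mathcal U$ be the subclass of non-increasing ones. Define $\sigma_g$ by letting $\sigma_g\sqrt d$ be the $(1+\gamma)/2$ quantile of $|y-\mu|$. This scale requires no moments, and it tends to one for the standard normal distribution. For a test and a class $\mathcal C$, write
$$\Pi(\mathcal C,s)=\inf\{P_{\mu,g}(\text{reject }H_0):\ g\in\mathcal C,\ |\mu|\ge s\,\sigma_g\}.$$
We use the following terms.

- The test *attains* $s_n$ over $\mathcal C$ if $\Pi(\mathcal C,(1+\epsilon)s_n)\to1$ for every $\epsilon\in(0,1)$.
- It is *powerless below* $s_n$ over $\mathcal C$ if $\limsup\Pi(\mathcal C,(1-\epsilon)s_n)\le\alpha$ for every $\epsilon\in(0,1)$.
- It has *boundary* $s_n$ if both statements hold.

The following assumption is used throughout.

**(A)** The fraction $\gamma$ and the level $\alpha$ are fixed in $(0,1)$, and $n,d\to\infty$ with $n/\sqrt d\to\infty$ and $\log n=o(d)$.

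The critical value in Chakraborty and Dhar (2018) depends on $g$, and their variance formula integrates over the untrimmed distribution. We use an exact calibration instead. Under $H_0$, the directions of the observations are independent and uniform given their norms. We reject when $T_n^1$ exceeds its $(1-\alpha)$ quantile under this conditional law.

**Theorem 2.1.** *Under (A), the test based on $T_n^1$ has boundary $s_1$ over $\mathcal U$, and boundary $s_0$ over $\mathcal G$.*

**Remark 2.1.** Some condition on $g$ is needed even in fixed dimension. Let $y-\mu$ be uniform on the unit ball, with $|\mu|<1-\gamma^{1/d}$. The null and alternative densities agree on a centred ball of probability greater than $\gamma$, so no trimmed test is consistent. This is a counterexample to the consistency assertion in Theorem 2.1 of Chakraborty and Dhar (2018). Their example $g(x)=e^{-x^{100}}$ with $d=4$ is close to it: the score has length below $2\times10^{-12}$ throughout the central half of that distribution.

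### 2.1 A Test that Monitors the Search

Put
$$W_j=\sum_{i,l\le j,\ i\ne l}y_{(i)}'y_{(l)},\qquad T_n^M=\max_{j\le m}\frac{W_j}{|y_{(m)}|^2}.$$
Given the norms, $T_n^1$ is an increasing function of $W_m$. The statistic $T_n^M$ also looks at all earlier steps of the search.

**Theorem 2.2.** *The test that rejects when $T_n^M>m\sqrt{2/(\alpha d)}$ has level at most $\alpha$ for every $g$. Under (A), it attains $s_1$ over $\mathcal U$. If also $n\le d^{3/2}$, it attains $\frac\pi2s_1$ over $\mathcal G$.*

### 2.2 A Test that Scans for Asymmetry

Let $\mathcal A$ be the family of intersections of four sets of the form $\{y:a|y|^2+v'y+c\ge0\}$. Let $N(A)$ count the retained observations in $A$. With $0/0=0$, put
$$T_n^S=\max_{A\in\mathcal A}\frac{\{N(A)-N(-A)\}^2}{N(A)+N(-A)},\qquad \lambda_n=8(d+2)\log\frac{2em}{d+2}+2\log\frac2\alpha .$$
Comparing counts in reflected sets follows the univariate interval tests of Compton and Valiant (2025).

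**Theorem 2.3.** *If $2m\ge d+2$, the test that rejects when $T_n^S>\lambda_n$ has level at most $\alpha$ for every $g$. If (A) holds and $n/d\to\infty$, it attains $s_2$ over $\mathcal G$.*

## 3 Asymptotic Power Study: Lower Bounds

We now bound the power of every trimmed test.

**Theorem 3.1.** *Under (A), every trimmed test with level at most $\alpha$ for all $g\in\mathcal U$ is powerless over $\mathcal U$ below*
$$\frac{L}{\sqrt{\max\{\log(n/\sqrt d),\ 2\log(n/d)\}}}.$$

The least favourable distribution is uniform on a ball. A small shift removes only a tiny cap from the retained region. A cap of probability $p$ can be found through the mean when $p$ is about $d^{1/4}n^{-1/2}$, or by an exhaustive search when $p$ is about $d/n$. These two quantities cross at $n=d^{3/2}$.

If $g$ need not be monotone, small oscillations can cancel the effect of the cap on the mean at every step of the search. This gives a stronger bound.

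**Theorem 3.2.** *If (A) holds and $n\le d$, every trimmed test with level at most $\alpha$ for all $g\in\mathcal G$ is powerless over $\mathcal G$ below $\frac\pi2s_1$.*

Since $\mathcal U\subset\mathcal G$, the five theorems combine as follows.

**Corollary 3.1.** *Under (A), the boundaries are those in Table 1. If $n=d^{a+o(1)}$ with $a>1/2$, the boundary of $T_n^1$ over $\mathcal U$, divided by the best boundary of a trimmed test, tends to*
$$\sqrt{\max\{1,\ (4a-4)/(2a-1)\}}.$$

The logarithmic rate persists for tests that use the whole sample, provided that their level is protected against the outer observations.

**Proposition 3.1.** *Assume (A). Suppose a test has level at most $\alpha$ at every distribution that agrees, on a centred ball of probability at least $\gamma$, with a null distribution from $\mathcal U$. Then it is powerless over $\mathcal U$ below $L/\sqrt{2\log n}$.*

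## 4 Concluding Remarks

**How far the forward search test can be improved:** Under (A) and over non-increasing generators, no trimmed test improves on its boundary when $n\le d^{3/2}$. Otherwise the gain is at most $\sqrt2$. Over arbitrary generators the gain is unbounded. For $n\le d$, the monitoring test is optimal among trimmed tests over both classes at once.

**If $g$ is known:** The lower bounds use a null generator different from the alternative one. A test that knows $g$ can also use the distribution of the norms, and we make no claim about its constants.

**Open problems:** We have not found the exact constant over $\mathcal G$ for $d<n<d^{3/2}$. We also do not know whether $s_2$ can be attained in polynomial time when $n$ is much larger than $d^{3/2}$.

## 5 Appendix A: Proofs

Write $y=te_1+x$ with $x$ spherical, and let $u$ be uniform on the unit sphere. From here on, $y_1,x_1,u_1$ denote first coordinates. Put
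$$b=\frac{|x|^2-d}{2},\qquad Q=\frac{|y|^2-d}{2}=b+tx_1+\frac{t^2}{2}.$$
Let $p_1=d^{1/4}n^{-1/2}$ and $p_2=d/n$. Each proof uses a sequence $p\to0$ and $z=\sqrt{2\log(1/p)}$, with $z^2=o(d)$. Note that $s_i=L/z$ when $p=p_i$. Fix $\epsilon\in(0,1)$ and put
$$\ell=(1+\epsilon/4)L,\qquad \kappa=\frac{1+\epsilon/4}{1+\epsilon/2}<1 .$$
Constants may depend on $\gamma$, $\alpha$ and $\epsilon$.

**Lemma 1:** *Let $(X_i,Y_i)$, $i\le m$, be independent pairs of vectors in $\mathbb R^d$. Suppose their means have norm at most $\beta$, and $\mathrm{Cov}(X_i)\preceq v_1I$, $\mathrm{Cov}(Y_i)\preceq v_2I$. Then*
$$\mathrm{Var}\sum_{i\ne j}X_i'Y_j=O\{m^2dv_1v_2+m^3\beta^2(v_1+v_2)\}.$$

**Proof of Lemma 1:** Centre the vectors. The centred products are uncorrelated for distinct unordered pairs, and each has variance at most $dv_1v_2$. The two linear sums have variances at most $m^3\beta^2v_1$ and $m^3\beta^2v_2$. $\square$

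**Lemma 2:** *Let $s_n$ be bounded, let $B=\{|y|\le\sqrt d\}$, and let $\mathcal C$ be $\mathcal U$ or $\mathcal G$. To show that one of our three tests attains $s_n$ over $\mathcal C$, it suffices to treat sequences of laws from $\mathcal C$ with*
$$P(B)\to\gamma,\qquad t\ge(1+\epsilon/2)s_n ,$$
*and to show that it rejects, with probability tending to one, on $m$ independent draws from $P(\cdot\mid B)$. For such sequences, eventually*
$$|x|\le3\sqrt d\ \text{ on }B,\qquad E[(v'x)^2;\ |x|\le3\sqrt d]\le9\ \text{ for all unit }v.\tag{1}$$

**Proof of Lemma 2:** Condition on the $(m+1)$-th smallest norm $r$. The retained observations are then a sample from the law conditioned on $|y|\le r$. The probability of that ball is a uniform order statistic, so it lies within $n^{-1/4}$ of $\gamma$ with probability tending to one. In that case $r\le\sigma_g\sqrt d+|\mu|$.

The tests are scale invariant, so rescale $r$ to $\sqrt d$. If $|\mu|=s\sigma_g$, the new shift is at least $s/(1+s/\sqrt d)$. This proves the reduction.

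If $t\ge2\sqrt d$, then $y\in B$ forces $x_1^2\ge\frac34|x|^2$, an event of probability at most $4/(3d)$. So eventually $t<2\sqrt d$, and (1) follows by sphericity. $\square$

In the setting of Lemma 2, the conditional null variance of $W_m$ is at most $2m^2d$. Its critical value is therefore at most $m\sqrt{2d/\alpha}$. Put $\beta=E[y_1\mid B]$. By (1) and Lemma 1,
$$W_m=m(m-1)\beta^2+O_P(m\sqrt d+m^{3/2}|\beta|).$$
Hence the power of $T_n^1$ tends to one if
$$|E[y_1;B]|/p_1\to\infty .\tag{2}$$
Also $E[y_1;B]\ge tP(B)-3$ by (1), so (2) holds when $t>4/\gamma$.

The next lemma is the usual second moment method for mixtures (see Ingster and Suslina (2003)).

**Lemma 3:** *Let $P$ be the law of $te_1+x$, and let $\bar P$ be its average over rotations about the origin. Let $B$ be a centred ball with $\liminf P(B)>\gamma$. Let $h_R(u_1)$ be the density of the direction of $y$ given $|y|=R$, relative to the uniform law. For unit vectors $v,w$, put*
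$$\psi(v'w)=E\big[1_B\,\mathrm{Cov}_u\{h_R(u'v),h_R(u'w)\}\big].$$
*Suppose $\limsup E e^{n\psi(\xi)}\le1$, where $\xi$ is distributed as $u_1$. Then a trimmed test of level at most $\alpha$ at $\bar P$ has power at most $\alpha+o(1)$ at some rotation of $P$.*

**Proof of Lemma 3:** Replace each observation outside $B$ by a fixed symbol. With probability tending to one, under $\bar P$ and under every rotation of $P$, this leaves the retained observations unchanged.

For the shift $tv$, one censored observation has likelihood ratio $h_R(u'v)$ on $B$, and ratio one otherwise. Average the sample likelihood ratio over uniform $v$. Its second moment is $E\{1+\psi(\xi)\}^n\le1+o(1)$. So the total variation distance between the mixture and the null tends to zero. $\square$

The constant $\pi/2$ comes from the following function. Its exponential is an outer function, as in the classical Paley–Wiener theory of causal filters.

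**Lemma 4:** *There is a bounded continuous function $\Psi$ on the closed upper half-plane, analytic in the interior, with $\mathrm{Re}\,\Psi(k)=\min(k^2,1)$ for real $k$, and*
$$\Psi(\zeta)=\zeta^2-\frac{4i}{\pi}\zeta+O(|\zeta|^3)\qquad(|\zeta|\le1).$$
*For real $\zeta$, the remainder is purely imaginary and odd.*

**Proof of Lemma 4:** Take
$$\Psi(\zeta)=1+\frac i\pi\int_{-1}^1\frac{k^2-1}{\zeta-k}\,dk=\zeta^2+\frac i\pi\Big\{(\zeta^2-1)\log\frac{1+\zeta}{1-\zeta}-2\zeta\Big\}.$$
The first form shows that $\Psi\to1$ at infinity, and that $\mathrm{Re}\,\Psi$ is the Poisson integral of $\min(k^2,1)$. The second form gives continuity and the expansion. $\square$

**Proof of Theorem 3.1.:** We begin with a construction for general $p$. Let $x$ be uniform on the ball of radius $\sqrt d$, so that $\sigma_g\le1$. Let $t=(1-\epsilon)L/z$.

Given $|y|=R$, the direction of $y$ is uniform outside the cap $\{u_1<-c_R\}$, where
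$$c_R=\frac{d-t^2-R^2}{2tR}.$$
Let $q_R$ be the uniform measure of this cap. The density of $\bar P$ is proportional to $1-q_R$. Since $c_R$ decreases in $R$, the generator of $\bar P$ lies in $\mathcal U$.

Let $B$ have radius $r=\sqrt d\,\gamma^{(1-\epsilon/2)/d}$. Then $\sqrt d\,c_r\sim z(1-\epsilon/2)/(1-\epsilon)$. By Property 2, for large $n$ and all $R\le r$,
$$(d-2)c_R^2\ge(1+\epsilon)z^2,\qquad q_R\le p^{1+\epsilon}.\tag{3}$$
In particular, $P(B)\to\gamma^{1-\epsilon/2}>\gamma$.

Now take $p=\min(p_1,p_2)$. We have $h_R=1\{u_1\ge-c_R\}/(1-q_R)$, so $\psi\le4p^{1+\epsilon}=o(d/n)$ everywhere. For $\xi\le\epsilon/2$, Property 2 and (3) give
$$\psi(\xi)\le4p^{2(1+\epsilon)/(1+\epsilon/2)}(|\xi|+d^{-1/2})=o(1/n)\,(\sqrt d|\xi|+1).$$
Since $\sqrt d\,\xi$ is uniformly sub-Gaussian,
$$Ee^{n\psi(\xi)}\le Ee^{o(1)(\sqrt d|\xi|+1)}+e^{o(d)-(d-2)\epsilon^2/8}\to1 .$$
Lemma 3 completes the proof. $\square$

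**Proof of Proposition 3.1.:** Use the same construction with $p=1/n$. The test has level at most $\alpha$ at the law that equals $\bar P$ on $B$ and $P$ outside $B$. By (3), this law is within $o(1/n)$ of $P$ in total variation. $\square$

**Proof of Theorem 3.2.:** Take $p=p_1$ and $t=(1-\epsilon)\frac\pi2L/z$.

*The generator.* Define
$$H(\zeta)=\frac{\exp\{-(1+\epsilon)z^2\Psi(\zeta/z)/2\}}{(1-i\zeta/z)^2},\qquad G_0(v)=\frac12+\frac1\pi\int_0^z\mathrm{Im}\{H(k)e^{k^2/2-ikv}\}\frac{dk}{k}.$$
Put $v_0=(1+\epsilon)2z/\pi$. By Lemma 4, for real $|k|\le z$,
$$H(k)e^{k^2/2}=e^{ikv_0-\epsilon k^2/2}\{1+O((|k|+|k|^3)/z)\}.$$
Comparison with the Fourier inversion formula for $N(v_0,\epsilon)$ gives
$$\eta:=\sup_v\big|G_0(v)-\Phi((v_0-v)/\sqrt\epsilon)\big|=O(1/z).$$

The function $H$ is analytic and $O(|\zeta|^{-2})$ in the upper half-plane. Closing the contour there shows that $\int_{\mathbb R}H(k)e^{-ikv}dk=0$ for $v\le0$. Let $Z\sim N(0,1)$. Gaussian integration by parts gives, for $v\le0$,
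$$E[ZG_0(v-Z)]=\frac1{2\pi}\int_{-z}^zH(k)e^{-ikv}dk=-\frac1{2\pi}\int_{|k|>z}H(k)e^{-ikv}dk=O(zp^{1+\epsilon}).$$
Put $G(v)=\{G_0(v)+\eta\}1\{v\le3z\}$. This function is bounded and non-negative. Adding $\eta$ does not change the last expectation, and the cutoff changes it by $O(p^9)$. Thus
$$\sup_{v\le0}|E[ZG(v-Z)]|=o(p).\tag{4}$$

Let $x$ have density proportional to $G(b/t)$, and let $B=\{Q\le-t^2/2\}$. The function $G(b/t)$ vanishes for $b>3tz$, and $3tz$ is constant. It converges boundedly and almost everywhere to $1\{b<(1-\epsilon^2)L\}$.

The volume of $\{b\le a\}$ is proportional to $(1+2a/d)^{d/2}$, which tends to $e^a$. Also $Q-b\to0$ in probability. Hence $\sigma_g\to1$ and $P(B)\to\gamma^{1-\epsilon^2}>\gamma$.

*The second moment.* On $B$, the density $h_R(u_1)$ is proportional to $G(v-Ru_1)$, where $v=Q/t+t/2\le0$ and $R=\sqrt{d+2Q}\le\sqrt d$. Now $G\to1$ uniformly on $(-\infty,v_0/2]$. So, uniformly on $B$, the normalizing constant tends to one and $\mathrm{Var}_u(h_R)\to0$.

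By (4) and Property 1,
$$\sqrt d\,|E_u[u_1h_R(u_1)]|\le o(p)+O((1+|Q|)/d).$$
For $Q<-d/4$ this holds simply because $h_R$ is bounded.

The density of $y$ is at most a constant divided by $\mathrm{vol}(B)$, so $E[Q^2;B]=O(1)$. Since $n\le d$, we have $1/d=o(p)$. Property 3 therefore gives
$$n\psi(\xi)\le o(np^2)|\xi|+o(n)(\xi^2+2/d)=o(1)\,(1+d\xi^2).$$
Lemma 3 applies. As $\sigma_g\to1$ and $\epsilon$ is arbitrary, the theorem follows. $\square$

**Proof of Theorem 2.1.:** There are four assertions.

*(i) The test attains $s_1$ over $\mathcal U$.* Work in the setting of Lemma 2, with $p=p_1$. By Khintchine's representation, $x=\rho w$, where $w$ is uniform on the unit ball and $\rho>0$ is independent of $w$.

Fix $\rho$ and put $h=(t^2+d-\rho^2)/(2t)$. Then
$$|y|^2-d=|x|^2-\rho^2+2t(y_1-h).$$
So $B\cap\{|x|\le\rho\}$ is the disjoint union of
$$C_1=\{|y|\le\sqrt d,\ y_1>h\}\qquad\text{and}\qquad C_2=\{|x|\le\rho,\ y_1\le h\}.$$
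The integrals $\int_{C_1}y_1\,dy$ and $-\int_{C_2}x_1\,dy$ are the same constant multiple of $(d-h^2)_+^{(d+1)/2}$, because $d-h^2=\rho^2-(h-t)^2$. Hence
$$E[y_1;B\mid\rho]=t\,P(C_2\mid\rho)=t\,P\Big(\rho w_1\ge\frac t2+\frac{\rho^2-d}{2t}\ \Big|\ \rho\Big)\ge0.\tag{5}$$

Call $\rho$ *good* if $P(B\mid\rho)\ge e^{-\ell}$. Good values have probability at least $P(B)-e^{-\ell}$, which is bounded away from zero. For them, comparing volumes gives $\rho^2-d\le2\ell+o(1)$.

Suppose $\rho$ is good and $P(C_2\mid\rho)<e^{-\ell}/2$. Then $C_1$ has larger volume than $C_2$. This forces $\rho>\sqrt d$, for otherwise $h\ge t/2$, and reflection in $\{y_1=h\}$ maps $C_1$ into $C_2$.

It follows that $C_1$ fills at least a fraction $e^{-\ell}/2$ of $B$. By Chebyshev's inequality, $h$ is bounded above. From $t^2=2th+\rho^2-d$ we get $t=O(1)$. Since $\ell/t\le\kappa z$, Property 1 gives
$$P(C_2\mid\rho)\ge P\{\sqrt d\,w_1\ge(\kappa+o(1))z\}\ge p^{\kappa^2+o(1)}.$$
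The final bound therefore holds for all good $\rho$. As $t\ge L/z$, (5) gives $E[y_1;B]\ge p^{\kappa^2+o(1)}$, and (2) follows.

*(ii) The test attains $s_0$ over $\mathcal G$.* In the setting of Lemma 2, we may assume $t\le4/\gamma$. Then $|x|\le(1+o(1))\sqrt d$ on $B$.

Let $J_d(a)$ be the largest value of $E[-\sqrt d\,u_1;A]$ over events of probability $a$. This function is concave and non-negative. By Property 1, it converges uniformly to $\phi(\Phi^{-1}(a))$. Conditioning on $|x|$ and using Jensen's inequality,
$$E[y_1;B]\ge tP(B)-(1+o(1))J_d(P(B))\ge\epsilon\gamma s_0/2-o(1).$$
Again (2) holds.

*(iii) The test is powerless below $s_1$ over $\mathcal U$.* Use the construction in the proof of Theorem 3.1, with $p=p_1$, and condition on the norms. With probability tending to one, all retained observations lie in $B$. Their norms are uniformly $(1+o_P(1))\sqrt d$, because $\log n=o(d)$.

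Generate $y_{(i)}$ by drawing $y_{(i)}^*$ uniformly on its sphere, and redrawing while it falls in the missing cap. Let $W_m^*$ be the statistic of the first draws. Then
$$W_m-W_m^*=\sum_{i\ne j}(y_{(i)}-y^*_{(i)})'(y_{(j)}+y^*_{(j)}).$$
Unit projections of these vectors have bounded moments of every order. By (3) and Hölder's inequality, Lemma 1 applies with $\beta=o(p)$, $v_1=o(1)$ and $v_2=O(1)$. The mean of the sum is $o(m^2p^2)$. Thus $W_m-W_m^*=o_P(m\sqrt d)$.

By Property 4, $W_m/(m\sqrt{2d})$ tends to $N(0,1)$, and its critical value tends to $\Phi^{-1}(1-\alpha)$. So the power tends to $\alpha$.

*(iv) The test is powerless below $s_0$ over $\mathcal G$.* First let $x=\sqrt d\,u$. Let $a$ be the $\gamma$ quantile of $x_1$, and take $t=-E[x_1\mid x_1\le a]$. Then $t\to s_0$.

The retained observations are the $m$ with smallest first coordinate. The sum of first coordinates over the observations with $x_1\le a$ has mean zero and variance $O(n)$. It differs from the sum over the retained observations by $O_P(\sqrt n)$ terms, which are uniformly $O_P(1)$. So the first coordinates contribute $O_P(n)=o_P(m\sqrt d)$ to $W_m$.

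Given the first coordinates, the remaining parts are independent and uniform on spheres in $\mathbb R^{d-1}$. Their radii, and the full norms, are uniformly $(1+o_P(1))\sqrt d$. By Property 4, the power tends to $\alpha$.

To obtain a density, replace the sphere by a shell so thin that $W_m$ and all the norms change by $o_P(1)$. This is possible for each $n$, since ties have probability zero. For these shells $\sigma_g\to1$. $\square$

**Proof of Theorem 2.2.:** Under $H_0$ and given the norms, $W_j$ is a martingale with $EW_m^2\le2m^2|y_{(m)}|^4/d$. The maximal inequality gives the level.

For the power, work in the setting of Lemma 2, with $p=p_1$. The threshold for each $W_j$ is at most $m\sqrt{2d/\alpha}$, so (2) is again sufficient. This proves the assertion for $\mathcal U$, and allows us to assume $t\le4/\gamma$.

Apply Lemma 1 to the vectors $y1\{Q\le q\}$. It shows that the power tends to one if $\sup_{q\le0}|E[y_1;Q\le q]|/p\to\infty$. Suppose instead that, along a subsequence,
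$$\sup_{q\le0}|E[y_1;Q\le q]|=O(p),\qquad t\ge(1+\epsilon/2)\frac\pi2\frac Lz .\tag{6}$$

*Step 1: Gaussian comparison.* Let $Z\sim N(0,1)$ be independent of $b$. Let $F$ be the distribution function of $Q^*=b+tZ+t^2/2$. Then
$$E[t+Z;\ Q^*\le q]=t\{F(q)-F'(q)\}.$$
For $q\in[-z^2,0]$, compare this with $E[y_1;Q\le q]$, conditionally on $b$.

- If $|b|\le2z^2$, the difference is $O(z^2/d)$, by Property 1.
- If $|b|>2z^2$, the threshold $(q-b-t^2/2)/t$ for $x_1$ or $Z$ has absolute value at least $cz^2$. By (1) and the sub-Gaussian tails, the difference is $O(e^{-c'z^4})$.

Both errors are $o(p)$, since $n\le d^{3/2}$. The same comparison for probabilities gives $F(0)\to\gamma$.

By (6), $F-F'=O(pz)$ on $[-z^2,0]$. Solving this differential equation shows that both $F$ and $F'$ equal $F(0)e^q+O(pz)$ there. In particular $F(-z^2)=O(pz)$, and so
$$\int_{-\infty}^0|F'(q)-F(0)e^q|\,dq=O(pz^3).\tag{7}$$

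*Step 2: continuation past the trimming radius.* For $\mathrm{Re}\,\lambda\ge0$, define
$$M(\lambda)=\int_0^\infty e^{-\lambda q}F'(q)\,dq+\frac{F(0)}{1-\lambda}.$$
Put $w=\kappa z$. For real $k$, (7) gives
$$|M(-ik)|\le|Ee^{ikQ^*}|+O(pz^3)\le2\exp\{-\min(t^2k^2,w^2)/2\}.$$
The function
$$\frac{1-\lambda}{1+\lambda}\,M(\lambda)\exp\{w^2\Psi(it\lambda/w)/2\}$$
is bounded and analytic in the right half-plane. Its modulus is at most $2$ on the imaginary axis, and hence everywhere, by the Phragmén–Lindelöf principle.

Fix $\lambda$ with $\mathrm{Re}\,\lambda\ge2$. Since $t/w\to0$, Lemma 4 and (6) give
$$\frac{w^2}2\,\mathrm{Re}\,\Psi(it\lambda/w)\sim\frac2\pi tw\,\mathrm{Re}\,\lambda\ge\ell\,\mathrm{Re}\,\lambda .$$
For such $\lambda$, integration by parts gives
$$M(\lambda)=\lambda\int_0^\infty e^{-\lambda q}\{F(q)-F(0)e^q\}\,dq .$$
By Helly's theorem, we may assume $F\to F_\infty$ almost everywhere, with $0\le F_\infty\le1$. In the limit,
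$$\Big|\int_0^\infty e^{-\lambda q}\{F_\infty(q)-\gamma e^q\}\,dq\Big|\le\frac{6e^{-\ell\,\mathrm{Re}\,\lambda}}{|\lambda|}\qquad(\mathrm{Re}\,\lambda\ge2).$$
So this transform, multiplied by $e^{\ell\lambda}$, lies in the Hardy space $H^2$ of that half-plane. By the Paley–Wiener theorem, it is then the Laplace transform of a function supported on $[0,\infty)$. Hence $F_\infty(q)=\gamma e^q$ for almost every $q\in(0,\ell)$. This is impossible, because $\gamma e^\ell>1$. $\square$

**Proof of Theorem 2.3.:** Under $H_0$, condition on the pairs $\{\pm y_{(i)}\}$. The signs are independent and fair, and $N(A)+N(-A)$ does not depend on them. By Hoeffding's inequality, each ratio in $T_n^S$ exceeds $\lambda_n$ with probability at most $2e^{-\lambda_n/2}$.

The sets $\{a|y|^2+v'y+c\ge0\}$ have VC dimension at most $d+2$. By Sauer's lemma, $\mathcal A$ cuts at most $\{2em/(d+2)\}^{4(d+2)}$ subsets from the $2m$ points. A union bound gives the level.

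For the power, work in the setting of Lemma 2, with $p=p_2$. Put
$$\Delta=\sup_{A\in\mathcal A,\ A\subset B}\frac{\{P(A)-P(-A)\}^2}{P(A)+P(-A)}.$$
Apply Chebyshev's and Markov's inequalities to a nearly maximizing set. They show that the power tends to one if $m\Delta/\lambda_n\to\infty$. Since $\lambda_n=O(npz^2)$, it suffices to derive a contradiction from $\Delta=O(pz^2)$ along a subsequence.

*Step 1: the retained mass lies near the boundary of $B$.* For $q\le0$,
$$E[y_1;Q\le q]=\int_0^\infty\{P(Q\le q,\,y_1\ge v)-P(Q\le q,\,y_1\le-v)\}\,dv .$$
The integrand has absolute value at most $\sqrt\Delta$. By (1), it is also at most $9/(v-t)^2$ in absolute value for $v>t$. Splitting the integral at $t+p^{-1/4}$ shows that $E[y_1;Q\le q]=o(t)$, uniformly in $q\le0$. Taking $q=0$ gives $t\le4/\gamma$ eventually.

Average over $q\in[-K,0]$, and write $\omega=\min\{1,(-Q)_+/K\}$. This gives
$$tE\omega+E[x_1\omega]=o(t).$$
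Changing the sign of $x_1$ preserves the law of $x$, and changes $\omega$ by at most $2t|x_1|/K$. So $|E[x_1\omega]|\le9t/K$ by (1), and
$$P(Q\le-K)\le9/K+o(1).$$

It follows that $b=Q-tx_1-t^2/2$ is tight on $B$. Given $\eta>0$, fix $K\ge\ell$ such that $e^{-K}\le\eta$ and eventually $P(B,|b|>K)\le\eta$. On $B$ we have $b\le t|x_1|$, so $P(B,\,b>\kappa tz)\to0$. Put
$$\ell'=\min(K,\kappa tz)\ge\ell,\qquad S=\{-K-1\le b\le\ell'\}.$$
Then
$$P(B\cap S)\ge\gamma-\eta-o(1).\tag{8}$$

*Step 2: local averages of the density agree throughout $S$.* Divide $[-K-1,\ell']$ into equal intervals of length $\delta\asymp z^{-3}$. Let $f_I$ be the average of the density of $y$ over the shell $\{b\in I\}$. These shells have comparable volumes.

Put $b^*=(|y+te_1|^2-d)/2$ and $A_{IJ}=\{b\in I,\ b^*\in J\}$. Then $A_{IJ}\in\mathcal A$ and $-A_{IJ}=A_{JI}$. Call $I$ and $J$ *linked* if, throughout $I\times J$,
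$$b+b^*\le0\qquad\text{and}\qquad|b-b^*|\le2t(\kappa z+1).$$
In that case $A_{IJ}\subset B$, because $b+b^*=2Q+t^2$.

An interval with right endpoint $v>0$ is linked to the one containing $-v-\delta$. Two intervals in $(-\infty,0]$ are linked whenever their distance is at most $L$. So any two intervals are joined by a bounded number of links.

Under both $P$ and Lebesgue measure, the conditional density of $b^*$ given $b$ is
$$\frac{c_d\sqrt d}{2t\sqrt{d+2b}}\Big(1-\frac{x_1^2}{d+2b}\Big)_+^{(d-3)/2},\qquad x_1=\frac{b^*-b}{2t}-t,$$
with $c_d$ as in Property 1. On a linked pair, $|x_1|\le\kappa z+O(1)$. There this density is at least $p^{\kappa^2+o(1)}$, and its logarithmic derivative in $b$ is $O(z/t)=O(z^2)$. Since $\delta z^2\to0$, we have, uniformly over linked pairs,
$$P(A_{IJ})=(1+o(1))f_I\,\mathrm{vol}(A_{IJ}),\qquad P(A_{IJ})\ge P(b\in I)\,p^{\kappa^2+o(1)}.$$

By (8), some interval has $P(b\in I)\ge c\delta$. For such an $I$ and any $J$ linked to it, $\Delta=o(P(A_{IJ}))$. The definition of $\Delta$ then gives $P(A_{JI})/P(A_{IJ})\to1$. The two sets have equal volume, so $f_J/f_I\to1$, and $P(b\in J)\ge c'\delta$. Repeating this a bounded number of times gives $f_I=(1+o(1))f$ for all $I$, with a common $f$.

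*Step 3: comparison of volumes.* By Property 1, $P(B\mid b)$ varies by $O(\delta/t)=o(1)$ over each interval. Therefore
$$P(B\cap S)\le f\,\mathrm{vol}(B)+o(1),\qquad f\,\mathrm{vol}(S)\le1+o(1).$$
Also $\mathrm{vol}(S)/\mathrm{vol}(B)=e^{\ell'}-e^{-K-1}+o(1)$. Together with (8), this gives $(\gamma-\eta)(e^\ell-\eta)\le1$. That is false for small $\eta$, because $\gamma e^\ell>1$. $\square$

## 6 Appendix B: Properties of the Uniform Distribution on the Sphere

We collect the classical facts used above, for $d\ge6$.

**(Property 1) One coordinate:** The density of $\sqrt d\,u_1$ is
$$c_d(1-v^2/d)_+^{(d-3)/2},\qquad c_d=(2\pi)^{-1/2}+O(1/d).$$
Expanding its logarithm gives three estimates.

- It is at most $Ce^{-v^2/4}$.
- If $z\to\infty$ and $z^2=o(d)$, it is at least $e^{-(1+o(1))z^2/2}$ on $[-z,z]$.
- For $|b|<d/2$, the density $f_b$ of $\sqrt{d+2b}\,u_1$ satisfies $\int(1+|v|)|f_b(v)-\phi(v)|\,dv=O((1+|b|)/d)$.

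A coordinate of the uniform distribution on the unit ball of $\mathbb R^d$ is distributed as $u_1$ in dimension $d+2$.

**(Property 2) Two caps:** Let $c>0$ and $q=P(u_1>c)$. For unit vectors with $v'w=\xi$, let $f(\xi)=P(u'v>c,\ u'w>c)$. Then $q\le e^{-(d-2)c^2/2}$. Moreover, for $0<\xi_0<1$ and all $\xi\le\xi_0$,
$$f(\xi)-q^2\le D(|\xi|+d^{-1/2}),\qquad D=e^{-(d-2)c^2/(1+\xi_0)}.$$

To see this, project $u$ on the plane of $v$ and $w$. The projection has an independent uniform angle, and its length exceeds $r$ with probability $(1-r^2)_+^{(d-2)/2}$. As in Sheppard's formula for the normal distribution,
$$f(\xi)=\frac1\pi\int_{\frac12\arccos\xi}^{\pi/2}\Big(1-\frac{c^2}{\cos^2\theta}\Big)_+^{(d-2)/2}d\theta .$$
Taking $\xi=1$ bounds $q$. Differentiation shows that $f$ is non-decreasing, and that $|f(\xi)-f(0)|\le D|\xi|$ for $\xi\le\xi_0$. Finally, averaging over uniform $w$ gives $q^2=Ef(\xi)\ge f(0)-Dd^{-1/2}$.

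**(Property 3) General functions of one coordinate:** If $Eh(u_1)^2<\infty$ and $v'w=\xi$ for unit $v,w$, then
$$\mathrm{Cov}\{h(u'v),h(u'w)\}\le d\,\{E[u_1h(u_1)]\}^2|\xi|+\mathrm{Var}\{h(u_1)\}\Big(\xi^2+\frac1{d-1}\Big).$$

By the Funk–Hecke formula, the covariance is $\sum_{k\ge1}a_kC_k(\xi)$. Here $a_k$ is the squared norm of the degree $k$ component of $h$, and $C_k$ is the Gegenbauer polynomial with $C_k(1)=1$. In particular, $C_1(\xi)=\xi$ and $a_1=d\{E[u_1h(u_1)]\}^2$.

Laplace's formula states that $C_k(\xi)=E(\xi+i\sqrt{1-\xi^2}\,V)^k$, where $V$ is distributed as $u_1$ in dimension $d-1$. Hence $|C_k(\xi)|\le\xi^2+1/(d-1)$ for $k\ge2$, and the bound follows.

**(Property 4) Central limit theorem:** Let $U_1,\dots,U_m$ be independent copies of $u$. Paindaveine and Verdebout (2016, Theorem 2.1) proved that
$$\frac{\sqrt{2d}}{m}\sum_{i<j}U_i'U_j\to N(0,1)$$
in distribution whenever $m,d\to\infty$. The summands are uncorrelated, so weights tending uniformly to one do not change the limit. Thus $W_m/(m\sqrt{2d})\to N(0,1)$ for independent uniform directions with norms uniformly $(1+o(1))\sqrt d$.
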